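# Reluctant directional search for nonconvex optimization: global minima in polynomial time without uphill moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated annealing accepts uphill moves in order to leave local minima. We show that in high dimension such moves are unnecessary. We study a reluctant directional search (RDS), which samples one point along a uniformly random direction and accepts it only if the objective decreases by *at most* a small threshold. For a smooth objective with quadratic growth whose Gibbs measures satisfy weak Poincaré inequalities and have bounded specific heat, RDS finds an $\epsilon$-optimal point from a warm start in polynomially many function evaluations. The result covers rotated Rastrigin and Levy functions and chain-coupled multimodal functions, started uniformly in a ball. On one such function we prove an exponential separation from improving hit-and-run, exact random line search and depth-first directional search.

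## 1 Introduction

We study the problem

$$\min\ f(x),\qquad x\in\mathbb R^N, \tag{1}$$

where $f$ is smooth and nonconvex, may have exponentially many local minima, and is accessible only through its values. Its minimum $f^*$ is attained at $x^*$. A *monotone directional search* draws a uniformly random line through the current point and moves along it without increasing $f$. We ask whether such a method can solve multimodal problems globally in time polynomial in $N$. Three families of random search methods bear on this question.

Among sampling methods, pure adaptive search needs only linearly many iterations in $N$, but it requires uniform samples from the improving level sets [2]. Markov chains supply these for convex programs [3].

Directional methods are easy to implement, and their polynomial guarantees are essentially local. Improving hit-and-run (IHR) needs $O(N^{5/2})$ evaluations on positive definite quadratic programs [4]. Later results cover smooth convex functions and monotone transforms of strongly convex ones [5, 6], or reach stationary points [7]. The global rate in [8], for random subspaces, depends on a gap parameter whose estimation is left open. Zhang and Xing [1] proved a global bound for their depth-first directional search (DFDS), and that bound is exponential in $N$.

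Annealing methods give up monotonicity. They are polynomial for convex programs [9] and, more generally, when the Gibbs measures satisfy suitable weak Poincaré inequalities [10, 11]. In this way Ozgul et al. [12] showed that annealed Langevin dynamics minimizes block-separable multimodal functions with polynomially many gradient queries. They name coupled variables as the main open case.

We prove that a monotone directional search is polynomial under conditions of the kind used to analyze annealing. DFDS accepts a point when the decrease is at least a threshold. We reverse this inequality and obtain the following results.

1. Under Assumptions 1–3 below, RDS finds an $\epsilon$-optimal point in polynomial time (Theorem 2). No convexity or separability is assumed, and the algorithm has no temperature or schedule.
2. The assumptions hold for a class of objectives whose variables, in an unknown basis, interact along a chain with any fixed strength. From a uniform point in a ball, RDS needs $(N/\epsilon)^{O(1)}$ evaluations (Theorem 3).
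3. For one objective in this class and one initial distribution, RDS is polynomial, while IHR, exact random line search and DFDS need $e^{\Omega(N)}$ directions (Theorem 4).

To our knowledge, these are the first polynomial bounds for a monotone directional search on such multimodal problems.

The preference for small improvements, and the word "reluctant", come from experiments on spin glasses [13, 14, 16]. Erba et al. [15] pose the explanation of its success as an open question. They consider an analogy with slow annealing, but object that a descent method cannot cross barriers. Theorem 2 establishes the analogy for smooth continuous problems. It makes no claim about their spin model.

The physical picture is that of microcanonical simulation [17]: a few coordinates cross a barrier with energy borrowed from the others. Lemma 3 uses a relation between gradient and Laplacian known as the configurational temperature [18]. Functional inequalities were transferred to measures conditioned on a linear constraint in [19]. We need a transfer to the level sets of a general nonconvex function (Theorem 1), and a way to apply it to an irreversible chain.

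Section 2 fixes notation and assumptions. Section 3 presents RDS and its complexity. Section 4 treats benchmark problems and the comparison with other methods, and Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathcal B(x,R)$ for a closed ball, and $\xi$ for a standard Gaussian vector in $\mathbb R^N$. A measure and its density share one symbol.

**Definition 1.** A point $x$ is *$\epsilon$-optimal* if $f(x)\le f^*+\epsilon$.

**Definition 2.** The *Gibbs measure* at inverse temperature $\beta>0$ is the probability density $\mu_\beta=e^{-\beta(f-f^*)}/Z(\beta)$. Its mean energy is $U(\beta)=\int(f-f^*)\,d\mu_\beta$.

The assumptions involve a constant $\kappa\ge2$ and a size parameter $n\ge N\ge2$. Our bounds are polynomial in $n$ for fixed $\kappa$. Put $\beta_1=4N\log(2\kappa)/\epsilon$.

**Assumption 1.** The function $f$ is $C^2$, $\|\nabla^2f\|\le L$, and
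$$f(x)\ge f^*-\frac\epsilon4+\frac{L}{2\kappa}\|x-x^*\|^2\quad\text{for all }x.$$

**Assumption 2.** For every $0<\beta\le2\beta_1$:

(a) $\beta^2\operatorname{Var}_{\mu_\beta}(f)\le\kappa N$;

(b) for all $s\in(0,1)$ and all smooth $h:\mathbb R^N\to[0,1]$,
$$\operatorname{Var}_{\mu_\beta}(h)\le\frac{(n/s)^\kappa}{\beta L}\int\|\nabla h\|^2d\mu_\beta+s .$$

**Assumption 3.** The initial point has a density $u_0\le n\mu_{\beta_0}$ for some $\beta_0\in[1/(n\epsilon),\beta_1]$.

Assumptions 2 and 3 are the usual ingredients of a polynomial analysis of annealing. The specific heat bound (a) makes the Gibbs measures at $\beta$ and $(1+N^{-1/2})\beta$ overlap. The weak Poincaré inequality (b) gives mixing from a warm start, and it allows traps of small mass. Section 4 verifies all three assumptions for explicit functions.

## 3 Reluctant Directional Search

> **Algorithm 1: Reluctant Directional Search (RDS)**
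>
> **Input:** A point $x_0$, a scale $\sigma$, a threshold $\eta$ and a budget $K$.
>
> **Step 0:** Set $k=0$.
>
> **Step 1:** Draw $d$ uniformly from the unit sphere and, independently, $r$ from the $\chi_N$ distribution. Set $y=x_k+\sigma rd$.
>
> **Step 2:** If $f(x_k)-\eta\le f(y)\le f(x_k)$, set $x_{k+1}=y$. Otherwise set $x_{k+1}=x_k$.
>
> **Step 3:** Increase $k$ by one. If $k<K$, go to Step 1. Otherwise output $x_K$.

Each iteration costs one evaluation. The step $\sigma rd$ has the law of $\sigma\xi$, whose density we denote by $q$. The iterates stay in the initial level set, so any constraint that contains this set is inactive. We use the parameters

$$\sigma=\frac1N\sqrt{\frac\epsilon L},\qquad \eta=\epsilon n^{-A},\qquad\text{where } A\ge A_0 \text{ and } N\ge C_0A\log n. \tag{2}$$

Here $A_0\ge2$ and $C_0$ are large constants depending only on $\kappa$.

Throughout this section, Assumptions 1–3 and (2) hold. Replacing $f$ by $(f(x^*+\sqrt{\epsilon/L}\,x)-f^*)/\epsilon$, we take $\epsilon=L=1$, $x^*=0$ and $f^*=0$. Then

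$$\frac{\|x\|^2}{2\kappa}-\frac14\le f(x)\le\frac{\|x\|^2}2,\qquad\|\nabla f\|^2\le2f,\qquad\sigma=\frac1N. \tag{3}$$

The letters $c,C$ denote positive constants depending only on $\kappa$. Since $C_0$ is chosen last, we may assume that $N$ is large, that $\beta_1\eta\le1$, and that each of the finitely many terms $n^Ce^{-cN}$ below is at most $\eta^4$.

We begin with three properties of the Gibbs measures.

**Lemma 1.** *There are constants $\Gamma\ge1$ and $\gamma>0$ such that, for $0<\beta\le\beta_1$:*

1. *$cN\le\beta U(\beta)\le CN$, $\ U(\beta_1)\le1/2$, and $\mu_\beta(\beta f>\Gamma N)\le e^{-N}$;*
2. *$\mu_\beta(\|\nabla f\|^2<8\gamma f)\le2e^{-cN}$;*
3. *$\mu_\beta(\beta|f-U(\beta)|>\ell\sqrt N)\le2e^{-\ell^2/(8\kappa)}$ for $0\le\ell\le\sqrt N$.*

**Proof.** By (3),
$$\int e^{\beta f/2}d\mu_\beta=\frac{Z(\beta/2)}{Z(\beta)}\le e^{\beta/8}(2\kappa)^{N/2}.$$
Jensen's inequality gives $U(\beta)\le\frac14+N\log(2\kappa)/\beta$. By Markov's inequality and (3), there is $\Gamma\ge1$ such that $\beta f\le\Gamma N$ and $\beta\|x\|^2\le\Gamma N$ outside a set of measure $e^{-N}$.

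Let $\mathcal A=\{\beta\|x\|^2\le\Gamma N,\ \beta\|\nabla f\|^2\le N/(64\Gamma)\}$ and $t=1/(4\Gamma)$. On $\mathcal A$, Taylor's formula gives $\beta f((1+t)x)\le\beta f(x)+tN/4$. Since $(1+t)^N\ge e^{tN/2}$,
$$1\ge\mu_\beta((1+t)\mathcal A)\ge e^{tN/4}\mu_\beta(\mathcal A).$$
Hence $N/(64\Gamma)\le\beta\|\nabla f\|^2\le2\beta f\le2\Gamma N$ outside a set of measure $2e^{-cN}$. This proves statements 1 and 2.

For $|\theta|\le1/2$, the second derivative of $\theta\mapsto\log\int e^{\theta\beta(f-U(\beta))}d\mu_\beta$ equals $\beta^2\operatorname{Var}_{\mu_{(1-\theta)\beta}}(f)\le4\kappa N$. Chernoff's bound with $\theta=\pm\ell/(4\kappa\sqrt N)$ gives statement 3. ∎

Put $E_0=\Gamma n^2$. By Lemma 1, $\mathbb P(f(x_0)>E_0)\le ne^{-N}$. As $U$ is continuous, each $E\in[1,E_0]$ equals $U(\beta)$ for some $\beta\in[n^{-2},\beta_1]$.

**Definition 3.** The set of *regular points* is $\mathcal R=\{f\ge1,\ \|\nabla f\|^2\ge\gamma f\}$.

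At a regular point, small increases and small decreases are almost equally likely.

**Lemma 2.** *Let $x\in\mathcal R$ with $f(x)\le2E_0$, and put $D=f(x+\sigma\xi)-f(x)$.*

1. *For each interval $J\subset[-\eta,\eta]$ of length $\eta/2$, $\ \mathbb P(D\in J,\ \|\sigma\xi\|\le3/\sqrt N)\ge\eta/n$.*
2. *$\mathbb P(0\le D\le\eta)-\mathbb P(-\eta\le D\le0)\le n^3\eta^2$.*

**Proof.** Let $b=\|\nabla f(x)\|$, so $\sqrt\gamma\le b\le Cn$. Write $\xi=(u,\xi')$, with $u$ the coordinate along $\nabla f(x)$, and let $F(\xi)=D/(\sigma b)$. Then $\|\nabla^2F\|\le C/N$. The cylinder $\{|u|\le\sqrt N,\ \|\xi'\|\le2\sqrt N\}$ has probability at least $1-\eta^4$, and on it
$$|F-u|\le C,\qquad|\partial_uF-1|\le\tfrac12,\qquad|\partial_u^2F|\le1.$$
For fixed $\xi'$, the map $u\mapsto F$ therefore has an inverse $u(r)$ on $[-1,1]$, with $|u|\le C$, $\frac23\le u'\le2$ and $|u''|\le8$.

The law of $F$ restricted to the cylinder thus has, on $[-1,1]$, a density that is a mixture of the functions $(2\pi)^{-1/2}e^{-u(r)^2/2}u'(r)$. This density is at least $c$ and is $C$-Lipschitz. Both statements follow, because $cN\eta/n\le\eta/(\sigma b)\le CN\eta\le1$ and $N$ is large. ∎

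Next we compare a Gibbs measure with the uniform measure on a thin shell.

**Definition 4.** Fix $E\in[1,E_0]$, choose $\beta\in[n^{-2},\beta_1]$ with $U(\beta)=E$, and write $\mu=\mu_\beta$. The *shell* at level $E$ is $\mathcal S=\{E<f\le E+\eta/2\}$, and $\nu$ is the uniform distribution on $\mathcal S$. Let
$$T_tz=z-t\nabla f(z),\qquad I(z)=\{t\in[-\tfrac12,\tfrac12]:T_tz\in\mathcal S\}.$$
For a function $\phi$ on $\mathcal S$, let $\bar\phi(z)$ be the average of $\phi(T_tz)$ over $t\in I(z)$.

**Lemma 3.** *We have $\mu(\mathcal S)\ge c\eta/E$ and $\nu(\mathcal S\setminus\mathcal R)\le\eta^2$. For $1\le\ell\le c\sqrt N$ there is a set $\mathcal G$, with $\mu(\mathcal G^c)\le Ce^{-c\ell^2}$, such that the following hold.*

1. *For $z\in\mathcal G$, $I(z)$ is an interval of length between $c\eta/E$ and $C\eta/E$, and $T_tz\in\mathcal R$ for $t\in I(z)$.*
2. *If $z,z'\in\mathcal G$, $\|z-z'\|\le1$, $t\in I(z)$ and $t'\in I(z')$, then $\|T_tz-T_{t'}z'\|\le C(\|z-z'\|+\eta)$.*
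3. *If $\phi\ge0$, then $\int_{\mathcal G}\bar\phi\,d\mu\le CNe^{C\ell^2}\int\phi\,d\nu$.*
4. *If $0\le\phi\le1$, then $\int\phi\,d\nu\le CN\big(\int_{\mathcal G}\bar\phi\,d\mu+e^{-c\ell^2}\big)+\eta^2$.*

**Proof.** For $|t|\le1/2$, the map $T_t$ is a $C^1$ diffeomorphism of $\mathbb R^N$, and $\|\nabla f(T_tz)-\nabla f(z)\|\le|t|\,\|\nabla f(z)\|$. Hence

$$\tfrac12\|\nabla f(z)\|^2\le-\tfrac{d}{dt}f(T_tz)\le\tfrac32\|\nabla f(z)\|^2. \tag{4}$$

Let $J_t(z)=\mu(T_tz)\det(\mathrm{Id}-t\nabla^2f(z))/\mu(z)$ and $Y=\beta\|\nabla f\|^2-\operatorname{tr}\nabla^2 f$. A change of variables and Taylor's formula give

$$\int\phi(T_tz)J_t(z)\,d\mu(z)=\int\phi\,d\mu,\qquad|\log J_t-tY|\le t^2(\beta f+N). \tag{5}$$

On $\{f\le2E\}$ the last bound is at most $C_1Nt^2$. Since $\int J_t\,d\mu=1$, Markov's inequality with $t=\pm\ell/(2C_1\sqrt N)$ yields
$$\mu(f\le2E,\ |Y|>\ell\sqrt N)\le2e^{-\ell^2/(4C_1)}.$$
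Define
$$\mathcal G=\{\|\nabla f\|^2\ge8\gamma f,\quad\beta|f-E|\le\ell\sqrt N,\quad|Y|\le\ell\sqrt N\}.$$
The middle condition implies $|f-E|\le C\ell E/\sqrt N\le E/2$. The bound on $\mu(\mathcal G^c)$ now follows from Lemma 1.

For $z\in\mathcal G$ we have $4\gamma E\le\|\nabla f(z)\|^2\le3E$. By (4), $f(T_tz)$ sweeps all of $[E,E+\eta/2]$ within $|t|\le C\ell/\sqrt N\le1/4$. In that range $\|\nabla f(T_tz)\|^2\ge\frac94\gamma E$. This gives statement 1.

For statement 2, put $r=\|z-z'\|$. Then $\|T_tz-T_tz'\|\le2r$, so $|f(T_tz')-f(T_{t'}z')|\le6r\sqrt E+\eta$. Applying (4) at $z'$ gives $\|T_tz'-T_{t'}z'\|\le C(r+\eta)$, as required.

For $z\in\mathcal G$ and $t\in I(z)$, (5) gives $|\log J_t(z)|\le C\ell^2$. Integrating the identity in (5) over $t$, we obtain for $\phi\ge0$

$$\int_{\mathcal G}\bar\phi\,d\mu\le\frac{CE}{\eta}e^{C\ell^2}\int_{\mathcal S}\phi\,d\mu. \tag{6}$$

Taking $\phi=1$ and $\ell$ a large constant shows $\mu(\mathcal S)\ge c\eta/E$. The density $\mu$ varies by a factor of at most $2$ on $\mathcal S$, so Lemma 1 gives $\nu(\mathcal S\setminus\mathcal R)\le\eta^2$.

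Conversely, suppose that $|t|\le1/N$ and $T_tz\in\mathcal S\cap\mathcal R$. Then $cE\le\|\nabla f(z)\|^2\le CE$. By (4), $J_t(z)\le C$ and $I(z)$ has length at most $C\eta/E$, whether or not $z\in\mathcal G$. Integrating (5) over $|t|\le1/N$ gives, for $0\le\phi\le1$,

$$\int_{\mathcal S\cap\mathcal R}\phi\,d\mu\le\frac{CN\eta}{E}\Big(\int_{\mathcal G}\bar\phi\,d\mu+\mu(\mathcal G^c)\Big). \tag{7}$$

In particular $\mu(\mathcal S)\le CN\eta/E$. With the two bounds on $\mu(\mathcal S)$, (6) and (7) become statements 3 and 4. ∎

The weak Poincaré inequality therefore passes to every shell.

**Theorem 1.** *For every $E\in[1,E_0]$, every measurable $h:\mathcal S\to[0,1]$ and every $s\in[\eta,1)$,*
$$\operatorname{Var}_\nu(h)\le\frac{(n/s)^C}{\eta}\int_{\mathcal S}\int_{\mathcal S}q(y-x)\,(h(x)-h(y))^2\,dy\,d\nu(x)+s.$$

**Proof.** Let $v(x)=\eta^{-1}\int_{\mathcal S}q(y-x)(h(x)-h(y))^2dy$ and $\mathcal E=\int v\,d\nu$.

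Take $x\in\mathcal S\cap\mathcal R$ and $x'\in\mathcal S$ with $\|x-x'\|\le N^{-3/2}$. If $\|y-x\|\le3/\sqrt N$, then $q(y-x')\ge e^{-4}q(y-x)$. Integrate
$$(h(x)-h(x'))^2\le2(h(x)-h(y))^2+2(h(x')-h(y))^2$$
against $q(y-x)$ over such $y\in\mathcal S$. Lemma 2 gives $(h(x)-h(x'))^2\le Cn(v(x)+v(x'))$. By statements 1 and 2 of Lemma 3, we may average this over $I(z)\times I(z')$ whenever $z,z'\in\mathcal G$ and $\|z-z'\|\le N^{-2}$. Including the case $z'=z$, we get

$$(\bar h(z)-\bar h(z'))^2\le Cn(\bar v(z)+\bar v(z')),\qquad\overline{h^2}(z)-\bar h(z)^2\le Cn\,\bar v(z). \tag{8}$$

Let $H=\bar h$ on $\mathcal G$ and $H=0$ elsewhere. Draw $z\sim\mu$ and put $z'=z+N^{-3}\xi$. The event $\{z\in\mathcal G,\ \|z-z'\|\le N^{-2}\}$ fails with probability at most $Ce^{-c\ell^2}$. On this event $\beta|f(z)-f(z')|\le C/N$, so the law of $z'$ restricted to it has density at most $2\mu$. By (8) and statement 3 of Lemma 3,
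$$\mathbb E(H(z)-H(z'))^2\le\Theta:=Cn^2e^{C\ell^2}\mathcal E+Ce^{-c\ell^2}.$$

The smooth function $\tilde H(z)=\mathbb E_\xi H(z+N^{-3}\xi)$ has gradient $N^3\,\mathbb E_\xi[\xi(H(z')-H(z))]$. Therefore $\int\|\nabla\tilde H\|^2d\mu\le N^6\Theta$ and $\int(\tilde H-H)^2d\mu\le\Theta$. Since $\beta\ge n^{-2}$, Assumption 2(b) gives, for $s_1\in(0,1)$,
$$\operatorname{Var}_\mu(H)\le4n^8(n/s_1)^\kappa\Theta+2s_1.$$

Apply statement 4 of Lemma 3 to $\phi=(h-\int H\,d\mu)^2$ and use the second bound in (8). This gives
$$\operatorname{Var}_\nu(h)\le Cn^9(n/s_1)^\kappa\Theta+C_2Ns_1+\eta^2.$$
Choose $s_1=s/(3C_2N)$. Then choose $\ell^2=C\log(n/s)$ so that the term containing $e^{-c\ell^2}$ is at most $s/3$. This $\ell$ is admissible by (2), since $s\ge\eta$. ∎

**Remark 1.** Theorem 1 cannot be used as a mixing bound directly. RDS is irreversible and makes only about one move in each shell. Moreover, the error $s$ cannot be paid once per shell, because $\eta$ must be much smaller than $s$. We instead cap the occupation density of the whole trajectory, as in an obstacle problem, and show that the cap removes little mass.

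We now state the main result, in the original units.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. There are $A_0$ and $C_0$, depending only on $\kappa$, such that RDS with the parameters (2) and $K\ge n^{2A+8}$ outputs an $\epsilon$-optimal point with probability at least $1-1/n$.*

**Proof.** We keep the normalization (3). Let $\mathcal S_j$ be the shells at the levels $1+j\eta/2\le E_0$, $j\ge0$. Let $\nu_j$ be their uniform distributions and $\mathcal D$ their union. Define
$$a(x,y)=q(y-x)\,\mathbf 1\{0\le f(x)-f(y)\le\eta\},\qquad\lambda(x)=\int a(x,y)\,dy,\qquad\lambda^+(y)=\int a(x,y)\,dx.$$

*Step 1: a reference density.* Let $w=\max\{\mu_\beta:n^{-2}\le\beta\le\beta_1\}$. It is a decreasing function of $f$, it varies by a factor of at most $2$ on each shell, and $u_0\le nw$.

Since $(\log Z)'=-U$, Lemma 1 gives $\mu_\beta\le C\mu_{\beta'}$ for $\beta'\le\beta\le(1+1/N)\beta'$. So $w$ is at most $C$ times a sum of $CN\log n$ Gibbs densities. With Lemmas 1 and 3,
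$$w(\mathbb R^N)\le n^2,\qquad w(\mathcal D\setminus\mathcal R)\le\eta^4,\qquad w(\mathcal S_j)\ge c\eta/n^2.$$
The monotonicity of $w$ and Lemma 2 give, for every $y$ and every measurable $\mathcal A\subset\mathcal D$,

$$\int w(x)a(x,y)\,dx\le w(y)\lambda^+(y),\qquad\int_{\mathcal A}w\,(\lambda^+-\lambda)_+\le n^3\eta^2w(\mathcal A)+\eta^4. \tag{9}$$

*Step 2: the capped occupation density.* Put $M=n^4/\eta^2$. Starting from $G=0$, iterate the monotone map
$$G\mapsto\mathbf 1_{\mathcal D}\min\Big\{Mw,\ u_0+(1-\lambda)G+\int G(x)a(x,\cdot)\,dx\Big\}.$$
The iterates increase to a fixed point $G=Mwh$, where $0\le h\le1$ and $h=0$ outside $\mathcal D$. Thus

$$\lambda G+\varrho=u_0+\int G(x)a(x,\cdot)\,dx\quad\text{on }\mathcal D, \tag{10}$$

where $\varrho\ge0$ vanishes outside $\Sigma=\{h=1\}$.

Let $\psi_k(x)=\mathbb P(f(x_k)>1\mid x_0=x)$. This function decreases in $k$ and vanishes on $\{f\le1\}$. Integrating (10) against $\psi_k$ gives
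$$\int_{\mathcal D}u_0\psi_k=\int G(\psi_k-\psi_{k+1})+\int\varrho\,\psi_k.$$
Averaging over $0\le k<K$, we obtain

$$\mathbb P(f(x_K)>1)\le ne^{-N}+\frac{Mn^2}{K}+\int\varrho. \tag{11}$$

On $\Sigma$, (9) and (10) give $\varrho\le nw+Mw(\lambda^+-\lambda)$. Hence

$$\int\varrho\le2n^7w(\Sigma)+n^4\eta^2. \tag{12}$$

It remains to bound $w(\Sigma)$.

*Step 3: $h$ has small mean on every shell.* Let $E$ be the level of $\mathcal S_j$. Integrating (10) over $\mathcal D\cap\{f>E\}$ shows that the flux through this level is at most one:
$$\int_{f(x)>E}G(x)\int_{f(y)\le E}a(x,y)\,dy\,dx\le1.$$
For $x\in\mathcal S_j\cap\mathcal R$, the inner integral is at least $\eta/n$, by Lemma 2 with $J=[-\eta,-\eta/2]$. So $\int_{\mathcal S_j\cap\mathcal R}wh\le\eta/n^3$, and $\int h\,d\nu_j\le C/n+\eta^2\le1/2$. By Chebyshev's inequality,

$$\nu_j(\Sigma)\le4\operatorname{Var}_{\nu_j}(h). \tag{13}$$

*Step 4: $h$ varies little along accepted moves.* Multiply (10) by $h/M$ and integrate:
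$$\int wh^2\lambda\le\frac1M+\iint w(x)a(x,y)h(x)h(y)\,dx\,dy.$$
Expanding the square and using (9),
$$\mathcal Q:=\iint w(x)a(x,y)(h(x)-h(y))^2\,dx\,dy\le\frac2M+\int wh^2(\lambda^+-\lambda)\le2n^5\eta^2.$$

*Step 5: conclusion.* For $x,y$ in the same shell, $q(y-x)\le a(x,y)+a(y,x)$. Apply Theorem 1 in (13) and sum with weights $w(\mathcal S_j)$:
$$w(\Sigma)\le C(n/s)^C\,\mathcal Q/\eta+8n^2s.$$
Take $s=n^{-12}$. The first term is then at most $n^C\eta$, with $C$ independent of $A$. For $A_0$ large we get $w(\Sigma)\le9n^{-10}$. Now (11) and (12) give
$$\mathbb P(f(x_K)>1)\le ne^{-N}+n^{-2}+19n^{-3}\le1/n.\qquad∎$$

## 4 Benchmark Problems

### 4.1 Chain-coupled objectives

Fix $B\ge1$. Let $N=mp$ with $p\le B$, and split $y\in\mathbb R^N$ into blocks $y_1,\dots,y_m\in\mathbb R^p$. Consider

$$f(x)=F(Qx),\qquad F(y)=\frac12\|y\|^2+\sum_{j=1}^{m-1}W_j(y_j,y_{j+1}), \tag{14}$$

where $Q$ is an unknown orthogonal matrix. We require that each $W_j$ is $C^3$, that it and its derivatives up to order three are bounded by $B$, and that $F(y)\ge F(y^*)+\|y-y^*\|^2/B$ for some $y^*$.

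The Rastrigin function, divided by two, has this form. So do the Levy function of [1] and the coupled double well of [12], once their terms are smoothly continued outside a fixed box to match (14). In this subsection, constants depend only on $B$.

**Theorem 3.** *Every function (14) satisfies Assumptions 1 and 2 for all $\epsilon>0$ and $n\ge N$, with $L$ and $\kappa$ depending only on $B$.*

*Let $N\ge C$ and $e^{-cN}\le\epsilon\le1$, and let $x_0$ be uniform in $\mathcal B(\bar x,N^2)$, where $\|\bar x\|\le N$. Then RDS with $n=N^3/\epsilon$ and $A=A_0$ finds an $\epsilon$-optimal point within $(N/\epsilon)^C$ evaluations, with probability at least $1-N^{-3}$.*

**Proof.** We may take $Q=\mathrm{Id}$. Assumption 1 holds with $L=1+2B$.

Fix $\beta>0$, and put $u=\sqrt\beta(y-y^*)$ and $V(u)=\beta(F(y)-F(y^*))$. Distribute the quadratic in (14) among the terms and subtract their affine parts at $u=0$, which sum to zero. This gives
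$$V=\sum_jg_j(u_j,u_{j+1}),\qquad g_j(0)=0,\quad\nabla g_j(0)=0,\quad\|\nabla^2g_j\|\le C.$$
Also $\|u\|^2/B\le V\le C\|u\|^2$. The cross terms $\chi_j(a,b)=g_j(a,b)-g_j(a,0)-g_j(0,b)$ satisfy $|\chi_j|\le C\|a\|\|b\|$. Under $\mu_\beta$, the blocks $u_j$ form a Markov chain.

*Step 1: tails.* For an interval of indices $\Lambda$, let $S=\sum_{l\in\Lambda}\|u_l\|^2$, and let $S'$ be the corresponding sum over the at most two neighbours of $\Lambda$. Given the blocks outside $\Lambda$, the conditional potential is $V(u_\Lambda,0)$ plus at most two cross terms. It lies between $S/(2B)-CS'$ and $C(S+S')$. Gaussian integration gives

$$\mathbb E\big[e^{S/(4B)-C_3S'}\,\big|\,u_l,\ l\notin\Lambda\big]\le e^{C|\Lambda|}. \tag{15}$$

Fix $0\le i<j$ and condition on $u_i$. The case $i=0$ means no conditioning, with $\|u_i\|$ read as $0$. Let $S_r$ and $S_r'$ belong to $\Lambda_r=\{l>i:|l-j|\le r\}$, and put $\delta=1/(16BC_3)$. Suppose that
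$$\|u_j\|^2\ge t\ge\delta^{-1}(1+\delta)^{-(j-i-1)}\|u_i\|^2 .$$
At the first $r\ge0$ with $S_{r+1}\le(1+\delta)S_r$, we have $S_r\ge(1+\delta)^rt$. We also have $S_r'\le2\delta S_r$, because $i$ is a neighbour of $\Lambda_r$ only if $r\ge j-i-1$. The exponent in (15) is then at least $(1+\delta)^rt/(8B)$. Markov's inequality and a sum over $r$ give

$$\mathbb P(\|u_j\|^2\ge t\mid u_i)\le Ce^{-ct}\quad\text{whenever }t\ge Ce^{-c(j-i)}\|u_i\|^2. \tag{16}$$

*Step 2: specific heat.* We use Harris' theorem in the following form [20, Theorem 1.3]. Let a Markov kernel $P$ satisfy $\int\|b\|^2P(a,db)\le\frac12\|a\|^2+K_0$. Suppose that, for some $R>4K_0$, the measures $P(a,\cdot)$ with $\|a\|^2\le R$ dominate a common measure of mass $\alpha>0$. Then $P$ contracts the distance $\int(1+\theta\|a\|^2)\,d|\rho_1-\rho_2|$ between probability measures by a factor less than one. This factor and $\theta>0$ depend only on $K_0$, $R$ and $\alpha$.

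By (16), the kernels from $u_i$ to $u_{i+l}$ satisfy the first condition when $l$ is a large constant. The one-step kernel obeys $P_i(a,db)\propto e^{-\chi_i(a,b)}P_i(0,db)$, and $P_i(0,\cdot)$ has Gaussian tails by (16). Thus $P_i(a,db)\ge ce^{-C\|b\|}P_i(0,db)$ for $\|a\|^2\le R$, which gives the second condition.

Composing the contractions and using (16) for the remaining steps, we get for $j>i$
$$|\mathbb E[g_j\mid u_{i+1}]-\mathbb Eg_j|\le Ce^{-c(j-i)}(1+\|u_{i+1}\|^2).$$
Fourth moments are bounded by (16). Therefore $|\operatorname{Cov}(g_i,g_j)|\le Ce^{-c|i-j|}$ and $\operatorname{Var}(V)\le CN$. This is Assumption 2(a).

*Step 3: weak Poincaré inequality.* As in the separable case [12], we distinguish low and high temperatures.

Suppose first that $\beta\ge C_4\log(N/s)$. We have $\nabla^2F(y^*)\succeq(2/B)\mathrm{Id}$, and each block occurs in at most two terms. So $\nabla^2F\succeq\mathrm{Id}/B$ on the convex set $\mathcal K=\{\max_j\|y_j-y_j^*\|\le c\}$. By (16), $\mu_\beta(\mathcal K^c)\le CNe^{-c\beta}\le s$ for $C_4$ large. A measure on a convex set whose potential has Hessian at least $\lambda\,\mathrm{Id}$ has Poincaré constant at most $1/\lambda$ [21]. Hence
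$$\operatorname{Var}_{\mu_\beta}(h)\le\frac B\beta\int\|\nabla h\|^2d\mu_\beta+s.$$

Now suppose that $\beta<C_4\log(N/s)$. Take independent $y,y'\sim\mu_\beta$ and set $z^j=(y'_1,\dots,y'_j,y_{j+1},\dots,y_m)$. Deleting $W_{j-1}$ and $W_j$ changes the Gibbs density by a factor of at most $e^{4B\beta}$. After the deletion, block $j$ is Gaussian with covariance $\mathrm{Id}/\beta$, and it, the blocks to its left and the blocks to its right are independent. The Gaussian Poincaré inequality therefore gives
$$\mathbb E(h(z^j)-h(z^{j-1}))^2\le\frac2\beta e^{12B\beta}\int\|\nabla_jh\|^2d\mu_\beta.$$
Telescoping and the Cauchy–Schwarz inequality yield $\operatorname{Var}_{\mu_\beta}(h)\le\beta^{-1}Ne^{12B\beta}\int\|\nabla h\|^2d\mu_\beta$. Since $Ne^{12B\beta}\le(N/s)^C$, Assumption 2(b) holds.

*Step 4: the initial point.* Take $\beta_0=N^{-3}$. On the ball, $\beta_0\|x\|^2/2\le N/2+2$, so $\mu_{\beta_0}\ge c(2\pi eN^3)^{-N/2}$ there. By Stirling's formula, the ball has volume at least $cN^{-1/2}(2\pi eN^3)^{N/2}$. The initial density is thus at most $C\sqrt N\mu_{\beta_0}$, and Theorem 2 applies with $n=N^3/\epsilon$. ∎

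### 4.2 Comparison with other directional methods

We compare RDS with three methods on $\mathcal X=\mathcal B(0,N^2)$, all using uniform directions.

- **IHR** samples a uniform point on the chord through $x_k$ and accepts any improvement.
- **Exact line search (ELS)** moves to a global minimizer on that chord.
- **DFDS** with tolerance $\epsilon$ scans a grid along the ray and accepts the first decrease of at least $\epsilon/3$.

Fix a smooth function $g_0$ that equals $y^2/2$ outside $(3,9)$, equals $(y-6)^2/2$ on $[5,7]$, and is at least $1/2$ on $[3,5]\cup[7,9]$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[5,7]$ and vanishes outside $(3,9)$. For $0<\tau\le1/4$ put $g=g_0-\tau\psi$, and let $L$ bound $|g''|$ for all such $\tau$. With $\theta=1/(8L+8)$ and $m=\lfloor\theta N\rfloor$, define

$$f(x)=\sum_{i\le m}g(x^{(i)})+\frac12\sum_{i>m}(x^{(i)})^2, \tag{17}$$

where $x^{(i)}$ is the $i$th coordinate. This function has the form (14).

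**Theorem 4.** *There are absolute constants $\tau,c,C>0$ such that the following holds for (17), with $x_0\sim\mu_{1/\tau}$, $N\ge C$ and $e^{-cN}\le\epsilon\le1$.*

1. *RDS finds an $\epsilon$-optimal point within $(N/\epsilon)^C$ evaluations, with probability at least $1-N^{-3}$.*
2. *With probability at least $1-e^{-cN}$, all iterates of IHR or ELS during the first $e^{cN}$ directions satisfy $f(x_k)\ge f^*+cN$.*
3. *With probability at least $1-e^{-cN}$, no iterate of DFDS during the first $e^{cN}$ directions is $2\epsilon$-optimal.*

**Proof.** Statement 1 follows from Theorems 2 and 3 with $\beta_0=1/\tau$. Until $\tau$ is fixed, the constants below do not depend on it.

The coordinates of $x_0$ are independent. Each of the first $m$ lies in $[-1,1]$ with probability tending to $1/(1+e)>1/4$ as $\tau\to0$. Also $\mathbb E\,e^{(f(x_0)-f^*)/(2\tau)}\le C^N$. So, except with probability $e^{-cN}$,
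$$f(x_0)-f^*\le C\tau N\quad\text{and}\quad|\mathcal I|\ge m/5,\qquad\text{where }\mathcal I=\{i\le m:x_0^{(i)}\le1\}.$$
We condition on such an $x_0$. All iterates then satisfy $\|x\|\le C\sqrt N$ and $T:=\|\nabla f(x)\|^2/N\le C\tau$.

Call a direction *typical* if $\sum_{i\le m}d_i^2\le2\theta$. This fails with probability $e^{-cN}$. By a union bound, it suffices to study the methods modified to ignore atypical directions. Along a typical direction, the second derivative of $f$ lies in $[3/4,5/4]$ everywhere. Put $\alpha=(-d\cdot\nabla f(x))_+$. We may assume $T>0$, since otherwise the iterate does not move.

*IHR and ELS.* For ELS, let $s(d)$ minimize $f(x+td)$ over $t\ge0$. For IHR, let $s(d)$ be the largest $t\ge0$ with $f(x+td)\le f(x)$. In both cases $c\alpha\le s(d)\le C\alpha$.

The law of the nonzero moves $td$ is proportional to the following measure $\Pi$. The direction is uniform, restricted to typical directions. For ELS, $t=s(d)$. For IHR, $t$ has density $\omega(d)/\sqrt T$ on $[0,s(d)]$, where $\omega(d)=1+O(N^{-3})$ is $2N^2$ divided by the chord length. The variable $\alpha/\sqrt T$ is sub-Gaussian and has second moment $1/2$. Writing $\Delta$ for the change under the move, we obtain

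$$\int t^2d\Pi\le CT,\qquad\int\Delta f\,d\Pi\le-cT. \tag{18}$$

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put $\Phi(x)=\sum_{i\in\mathcal I}\chi(x^{(i)})$, so that $\Phi(x_0)=0$.

Fix $i\in\mathcal I$ with $x^{(i)}\in[1,2]$. Pair each typical $d$ having $d_i>0$ with the direction $d'$ obtained by reversing $d_i$. For $0\le td_i\le1$,
$$f(x+td)-f(x+td')=2tx^{(i)}d_i,$$
which is nonnegative and increasing in $t$. Thus $s(d')\ge s(d)$ unless $s(d)d_i>1$. Let $\Xi(s)=s$ for ELS and $\Xi(s)=s^2/(2\sqrt T)$ for IHR. The pairing gives
$$\int td_i\,d\Pi\le\mathbb E\big[d_i^2\,s(d)\,\Xi(s(d));\ d\text{ typical}\big]+CN^{-3}\sqrt T\le CT/N.$$
Here we used $T\ge1/N$, which holds because $\partial_if(x)\ge1$. Taylor's formula and (18) now give $\int\Delta\Phi\,d\Pi\le CT$.

Let $X=\Delta\Phi+\Lambda\,\Delta f$ with $\Lambda\ge1$. If $\Lambda\sqrt T\le1$, then
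$$|X|\le C\sqrt T\,\big(\alpha^2/T+(d\cdot\nabla\Phi)^2\big).$$
The variable $d\cdot\nabla\Phi$ is also sub-Gaussian, since $\|\nabla\Phi\|\le C\sqrt N$. For small $T$ it follows that
$$\int(e^X-1)\,d\Pi\le\int(X+X^2e^{|X|})\,d\Pi\le(C-c\Lambda)T.$$
Fix $\Lambda$ large and then $\tau$ small. The process $\exp(\Phi(x_k)+\Lambda(f(x_k)-f^*))$ is then a supermartingale, so
$$\mathbb P\big(\exists k:\Phi(x_k)\ge m/10\big)\le e^{C\Lambda\tau N-m/10}\le e^{-cN}.$$
While $\Phi<m/10$, at least $m/10$ of the first $m$ coordinates are below $2$. Hence $f-f^*\ge\tau m/10$, which proves statement 2.

*DFDS.* Initially $f-f^*\ge\tau m/5>2\epsilon$. Consider an accepted move from a point with gap $D=f(x)-f^*>2\epsilon$ to a $2\epsilon$-optimal point. It gains at least $\max\{\epsilon/3,D-2\epsilon\}\ge D/7$. A typical direction gains at most $\alpha^2$, and $\|\nabla f(x)\|^2\le2LD$. So the move requires $\alpha^2\ge\|\nabla f(x)\|^2/(14L)$. This places $d$ in a spherical cap of probability at most $e^{-cN}$, and a union bound proves statement 3. ∎

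**Remark 2.** The success probabilities of the three methods are exponentially small, so polynomially many independent restarts do not help. IHR and ELS fail because they use up the available decrease before the coordinates can change wells. DFDS fails because of its sufficient-decrease test, and the same argument applies to $f=\|x\|^2/2$.

## 5 Conclusions

A search along uniformly random lines that never increases the objective can find global minima of multimodal functions in polynomial time. It suffices to refuse large improvements. The proof transfers weak Poincaré inequalities from Gibbs measures to thin shells and then controls the whole descent through a capped occupation density. Theorem 4 shows that the choice of step and acceptance rule alone can separate polynomial from exponential complexity.

These are complexity results, and we do not claim practical efficiency. The exponent depends on $\kappa$, is large, and has not been optimized. The dimension must be at least a constant multiple of $\log n$. It remains open to find the best exponent, to treat active constraints and nonsmooth objectives, and to decide whether the specific heat bound can be removed.

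## References

1. Y.-X. Zhang, W.-X. Xing. Depth-first directional search for nonconvex optimization. arXiv:2501.00469.
2. Z. B. Zabinsky, R. L. Smith. Pure adaptive search in global optimization. *Math. Program.* 53 (1992).
3. D. J. Reaume, H. E. Romeijn, R. L. Smith. Implementing pure adaptive search for global optimization using Markov chain sampling. *J. Global Optim.* 20 (2001).
4. Z. B. Zabinsky, R. L. Smith, J. F. McDonald, H. E. Romeijn, D. E. Kaufman. Improving hit-and-run for global optimization. *J. Global Optim.* 3 (1993).
5. S. U. Stich, C. L. Müller, B. Gärtner. Optimization of convex functions with random pursuit. *SIAM J. Optim.* 23 (2013).
6. D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song, Q. Zhang. Gradientless descent: high-dimensional zeroth-order optimization. arXiv:1911.06317.
7. S. Gratton, C. W. Royer, L. N. Vicente, Z. Zhang. Direct search based on probabilistic descent. *SIAM J. Optim.* 25 (2015).
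8. K. Gupta, S. D. Miller, P. Ravikumar, R. Venkatesan. Stochastic global optimization of continuous functions via random walks on Grassmannians. arXiv:2605.14151.
9. A. T. Kalai, S. Vempala. Simulated annealing for convex optimization. *Math. Oper. Res.* 31 (2006).
10. M. Röckner, F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* 185 (2001).
11. B. Huang, S. Mohanty, A. Rajaraman, D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075.
12. G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu, S. Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769.
13. G. Parisi. On the statistical properties of the large time zero temperature dynamics of the SK model. *Fractals* 11 (2003).
14. L. Bussolari, P. Contucci, M. Degli Esposti, C. Giardinà. Energy-decreasing dynamics in mean-field spin models. arXiv:cond-mat/0210545.
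15. V. Erba, F. Behrens, F. Krzakala, L. Zdeborová. Quenches in the Sherrington–Kirkpatrick model. arXiv:2405.04267.
16. G. Liu, D. Kunisky. Empirical universality and non-universality of local dynamics in the Sherrington–Kirkpatrick model. arXiv:2511.17428.
17. M. Creutz. Microcanonical Monte Carlo simulation. *Phys. Rev. Lett.* 50 (1983).
18. H. H. Rugh. Dynamical approach to temperature. *Phys. Rev. Lett.* 78 (1997).
19. F. Barthe, E. Milman. Transference principles for log-Sobolev and spectral-gap with applications to conservative spin systems. *Comm. Math. Phys.* 323 (2013).
20. M. Hairer, J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Birkhäuser (2011).
21. H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22 (1976).
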